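# The Price of Tolerance in Quantum State Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolerant certification asks whether an unknown quantum state has fidelity at least $1-\varepsilon_1$ or at most $1-\varepsilon_2$ to a known reference state of rank $r$. When $\varepsilon_2$ and $\varepsilon_1/\varepsilon_2$ are below universal constants, we show that its sample complexity is
$$\Theta\left(\frac{r}{\varepsilon_2}+\frac{r^2\varepsilon_1^2}{\varepsilon_2^3\log^4(e+r\varepsilon_1^2/\varepsilon_2^2)}\right).$$
This determines, up to constant factors, the tradeoff between the linear cost of exact certification (Bădescu, O'Donnell, and Wright, STOC 2019) and the nearly quadratic cost of fidelity estimation. It improves the $O(r^2/(\varepsilon_2-\varepsilon_1)^2)$ tolerant tester of Wang (2026). We also determine the tradeoff in trace distance up to constant factors, and both tradeoffs up to logarithmic factors when the thresholds are arbitrarily close. The main new tool is a multiscale formula for the Bures distance, whose terms can be estimated without learning any eigenvector of the unknown state.

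## 1 Introduction

Quantum state certification is the task of checking, from identical copies of an unknown state $\rho$, that it agrees with a known reference state $\sigma$. Agreement is usually measured by the fidelity or the trace distance,
$$\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad \mathrm T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1 .$$
No device prepares $\sigma$ exactly. A useful test must therefore be *tolerant*: it should accept every state with error at most $\varepsilon_1$ and reject every state with error at least $\varepsilon_2$. Earlier work describes the two ends of this problem.

- For exact certification ($\varepsilon_1=0$) in dimension $r$, the sample complexity is $\Theta(r/\varepsilon_2)$ in fidelity and $\Theta(r/\varepsilon_2^2)$ in trace distance [OW21, BOW19]. The testers of [BOW19] are also robust in the Bures $\chi^2$-divergence and in the Hilbert–Schmidt distance. The latter gives tolerance of order $\varepsilon_2/\sqrt r$ in trace distance.

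- For arbitrary thresholds, one can estimate the distance. Wang [Wan26a] obtained in this way a tolerant tester in fidelity with $O(r^2/(\varepsilon_2-\varepsilon_1)^2)$ samples for a reference of rank $r$; see also [LT26]. Estimation was then shown to need nearly $r^2$ samples [Wan26b, LJ26]. For the trace distance between states of rank $r$, its optimal cost at error $\gamma$ is $\Theta(r^2/(\gamma^2\log^2 r\,(1+\gamma\log r)^2))$ [Wan26b, CGW26]; see also [BST26].

To our knowledge, the region between these ends was open. For constant $\varepsilon_2$ and $\varepsilon_1=r^{-1/4}$, for instance, the results above give only $\Omega(r)$ and $\widetilde O(r^2)$. For probability distributions in total variation distance, the corresponding "price of tolerance" was determined up to logarithmic factors by Canonne, Jain, Kamath, and Li [CJKL22].

### 1.1 Main results

**Problem 1** (Tolerant certification). Given a description of a state $\sigma$ of rank at most $r$ and copies of an arbitrary state $\rho$, decide with success probability $2/3$ whether $D(\rho,\sigma)\le\varepsilon_1$ or $D(\rho,\sigma)\ge\varepsilon_2$.

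Let $\mathsf S_{\mathrm F}(r,\varepsilon_1,\varepsilon_2)$ and $\mathsf S_{\mathrm T}(r,\varepsilon_1,\varepsilon_2)$ be its sample complexities for $D=1-\mathrm F$ and $D=\mathrm T$. Both are worst-case over $\sigma$ and the finite ambient dimension, and collective measurements are allowed. Throughout, we write
$$t=\frac{r\varepsilon_1^2}{\varepsilon_2^2},\qquad \Lambda=\log(e+t),\qquad \theta=\min\Big\{1,\frac{\varepsilon_2^2}{\varepsilon_1}\Big\},\qquad\gamma=\varepsilon_2-\varepsilon_1,$$
with $\theta=1$ if $\varepsilon_1=0$. The letter $c$ denotes a fixed, sufficiently small universal constant.

**Theorem 1.1** (Fidelity, Theorems 3.1 and 4.2 restated). *For all $r\ge1$, $0<\varepsilon_2\le1/200$, and $0\le\varepsilon_1\le c\varepsilon_2$,*
$$\mathsf S_{\mathrm F}(r,\varepsilon_1,\varepsilon_2)=\Theta\left(\frac r{\varepsilon_2}+\frac{r^2\varepsilon_1^2}{\varepsilon_2^3\Lambda^4}\right).$$

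**Theorem 1.2** (Trace distance, Theorems 3.2 and 4.1 restated). *In the same range,*
$$\mathsf S_{\mathrm T}(r,\varepsilon_1,\varepsilon_2)=\Theta\left(\frac r{\varepsilon_2^2}+\frac{r^2\varepsilon_1^2}{\varepsilon_2^4\Lambda^2(1+\theta\Lambda)^2}\right).$$

In both measures, tolerance is therefore free exactly when $\varepsilon_1=O(\varepsilon_2/\sqrt r)$. Beyond this point, every exponent of $r$ between $1$ and $2$ occurs. The example above costs $\Theta(r^{3/2}/\log^4r)$ samples.

**Extensions.** The restriction on $\varepsilon_1/\varepsilon_2$ can be removed if logarithmic factors are ignored.

**Theorem 1.3** (Arbitrary gaps). *For all $r\ge1$ and $0\le\varepsilon_1<\varepsilon_2\le1/200$,*
$$\mathsf S_{\mathrm F}=O\left(\frac r{\varepsilon_2}+\frac{r^2\varepsilon_1^2}{\varepsilon_2\gamma^2}\right),\qquad \mathsf S_{\mathrm T}=O\left(\frac r{\varepsilon_2^2}+\frac{r^2\varepsilon_1^2}{\varepsilon_2^2\gamma^2}\right),$$
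*and both bounds are optimal up to a factor $O(\log^4(2r))$.*

This follows from Theorems 1.1 and 1.2 when $\varepsilon_1\le c\varepsilon_2$, and from Theorems 3.3(a) and 4.2(b) otherwise. In the latter case, if $\rho$ also has rank at most $r$, our trace distance lower bound matches the estimator of [CGW26, Corollary 1.2] up to constants. Theorem 3.3(b) shows that Theorem 1.2 remains true, up to a factor $O(\Lambda^4)$, when $\sigma$ is unknown as well.

Table 1 summarizes the results for fidelity.

**Table 1.** Sample complexity of certification in fidelity.

| Constraints | Sample complexity | Reference |
|---|---|---|
| $\varepsilon_1=0$, dimension $r$ | $\Theta(r/\varepsilon_2)$ | [BOW19] |
| $\varepsilon_1<\varepsilon_2$ | $O(r^2/\gamma^2)$ | [Wan26a] |
| $\varepsilon_1\le c\varepsilon_2$ | $\Theta(r/\varepsilon_2+r^2\varepsilon_1^2/(\varepsilon_2^3\Lambda^4))$ | Theorem 1.1 |
| $\varepsilon_1<\varepsilon_2$ | $\widetilde\Theta(r/\varepsilon_2+r^2\varepsilon_1^2/(\varepsilon_2\gamma^2))$ | Theorem 1.3 |

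### 1.2 Applications to approximating the infidelity

Our results also give the cost of learning the infidelity to within a multiplicative factor.

**Corollary 1.4.** *Let $\alpha\ge2/c$, $0<\varepsilon\le1/400$, and $x=1-\mathrm F(\rho,\sigma)$. Finding $\hat x$ with $x\le\hat x\le\max\{\varepsilon,\alpha x\}$ has sample complexity*
$$\Theta\left(\frac r\varepsilon+\frac{r^2}{\alpha^2\varepsilon\log^4(e+r/\alpha^2)}\right).$$

*Proof.* For each $i\ge0$ with $u=2^i\varepsilon\le1$, run the tester of Theorem 3.1 with thresholds $(2u/\alpha,u)$, amplified to failure probability $2^{-i}/10$. Output twice the largest rejected $u$, or $\varepsilon$ if none is rejected. The output is valid whenever no test fails, and the cost is as claimed because $\sum_i(i+1)2^{-i}<\infty$. Conversely, $\hat x$ distinguishes $x\le\varepsilon/\alpha$ from $x\ge2\varepsilon$, so Theorem 1.1 applies. ∎

### 1.3 Implications to quantum query complexity

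Sample-to-query lifting [TWZ25, CWZ25] states that a testing problem with sample complexity $S$ needs $\Omega(\sqrt S)$ queries to a circuit preparing a purification of the input. Hence, in the range of Theorem 1.1, tolerant certification in fidelity needs $\Omega(\sqrt{r/\varepsilon_2}+r\varepsilon_1/(\varepsilon_2^{3/2}\Lambda^2))$ queries.

### 1.4 Techniques

#### 1.4.1 Reduce the Bures distance to clipped spectral sums

Exact certification uses statistics that are quadratic in $\Delta=\rho-\sigma$. A few large eigenvalues of $\Delta$, of small total weight, can dominate such a statistic. Classically, one can locate the heavy coordinates and downweight them. Here they lie in an unknown basis, which is too expensive to learn.

We instead clip the eigenvalues, using $Q_\tau(A)=\operatorname{tr}\min\{A^2/\tau,\tau\}$. Our main structural result, Lemma 3.4, implies that for all states,
$$1-\mathrm F(\rho,\sigma)\asymp\sum_{j\in\mathbb Z}Q_{2^j}(P_j\Delta P_j),\qquad P_j=\mathbf 1[\sigma\le2^j].$$
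The constants are universal, although $\rho$ and $\sigma$ need not commute. Raising all clipping levels by a factor $L$ loses at most a factor $O(L)$ in this comparison, but makes the sum much easier to estimate. The choice $L\asymp\varepsilon_2/\varepsilon_1$ gives the tradeoff.

To estimate the sum, we replace the clipping function by an entire function of order $1/2$ and measure an unbiased observable. Bounding the variance of such observables through matrix derivatives follows [GB10, BST26, CGW26], and [CGW26] also uses a multiscale approximation, for the trace distance. Here we need a variance bound that scales with the signal and remains useful down to a linear number of samples (Lemma 3.6).

#### 1.4.2 Intuition for lower bounds

We compare two random perturbations of the maximally mixed state. One has a few large spikes of small total weight. The other moves a constant fraction of the eigenvalues by a small amount. We make their first $K$ moments agree, as is done classically in [CJKL22], and hide them by the Haar-random moment encoding of [Wan26b]. Since there are only $O(t)$ spikes on average, $K\asymp\Lambda$ suffices. The fidelity bound then follows by the dilution argument of [OW21, Wan26a].

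### 1.5 Discussion

Several questions remain open.

- What are the exact logarithmic factors in fidelity when $\varepsilon_1>c\varepsilon_2$?
- Can our measurements be implemented time-efficiently? We bound only the number of samples.
- What is the price of tolerance for single-copy measurements, or for the fidelity between two unknown states?

## 2 Preliminaries

**Notations.** We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values and $\|A\|_p$ for Schatten norms. The spectral projector of $\sigma$ for $[0,a]$ is $\mathbf 1[\sigma\le a]$, and $\Delta=\rho-\sigma$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ is a universal constant that may change between occurrences.

### 2.1 Closeness measures of quantum states

The Bures distance $\mathrm D_{\mathrm B}=\sqrt{2(1-\mathrm F)}$ is a metric. We use the following results; see [NC10, Section 9.2] for the first three.

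- **(F1)** There is a matrix $E$ with $\rho=(\sqrt\sigma+E)(\sqrt\sigma+E)^\dagger$ and $\|E\|_2=\mathrm D_{\mathrm B}(\rho,\sigma)$.
- **(F2)** In some orthonormal basis, the diagonals $p,q$ of $\rho,\sigma$ satisfy $\mathrm D_{\mathrm B}^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$.
- **(F3)** $1-\mathrm F\le\mathrm T\le\mathrm D_{\mathrm B}$.
- **(F4)** A $d$-dimensional state can be learned to Bures distance $\delta$, with probability $0.99$, from $O(d^2/\delta^2)$ samples [PSW25].
- **(F5)** For $d\ge2$ and $\varepsilon\le1/10$, distinguishing $\rho=I/d$ from $\mathrm T(\rho,I/d)\ge\varepsilon$ needs $\Omega(d/\varepsilon^2)$ samples [OW21].

### 2.2 Unbiased estimation from a Poisson number of samples

For $A\succeq0$ and $n>0$, define
$$\Gamma_n(A)=e^{-n\operatorname{tr}A}\bigoplus_{\ell\ge0}\frac{n^\ell}{\ell!}A^{\otimes\ell}.$$
This state consists of $\mathrm{Poisson}(n\operatorname{tr}A)$ copies of $A/\operatorname{tr}A$. By Markov's inequality, $100n$ samples suffice to prepare $\Gamma_n(\rho)$, except with probability $0.01$.

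Call a function $\Phi$ on $d\times d$ matrices *admissible* if it is entire, real on Hermitian matrices, and satisfies $|\Phi(A)|\le Me^{M\|A\|_\infty}$ for some $M$. Its $k$-th derivative at $\rho$ defines a Hermitian operator $\Phi_k$ through
$$D^k\Phi(\rho)[Y_1,\dots,Y_k]=\operatorname{tr}\big(\Phi_k(Y_1\otimes\cdots\otimes Y_k)\big).$$
Define the seminorm $\mathcal V$ by
$$\mathcal V(\Phi)^2=\sum_{k\ge1}\frac{\operatorname{tr}(\rho^{\otimes k}\Phi_k^2)}{k!\,n^k}.\tag{1}$$
The next two lemmas are versions of tools in [GB10, BST26, CGW26]. We prove them for completeness.

**Lemma 2.1.** *For admissible $\Phi$, there is an observable whose outcome on $\Gamma_n(\rho)$ has mean $\Phi(\rho)$ and standard deviation $\mathcal V(\Phi)$, for every state $\rho$.*

*Proof.* Expand $\Phi(A)=\sum_\alpha c_\alpha A^\alpha/\alpha!$ in the entries of $A$. Cauchy's estimates give $|c_\alpha|\le MR^{|\alpha|}$ for some $R$. Let $\mu$ be the complex measure on the torus $\{Z:|Z_{ij}|=2R\}$ with density $\sum_\alpha c_\alpha\prod_{i,j}Z_{ji}^{-\alpha_{ij}}$. Then
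$$\Phi(A)=\int e^{\operatorname{tr}(ZA)}d\mu(Z),\qquad \Phi_k=\int e^{\operatorname{tr}(Z\rho)}Z^{\otimes k}d\mu(Z).$$

On $\ell$ copies, measure $O_\ell=\int(I+Z/n)^{\otimes\ell}d\mu(Z)$. This operator is permutation invariant, and $\frac{n^\ell}{\ell!}\operatorname{tr}(O_\ell A^{\otimes\ell})$ is the degree-$\ell$ part of $e^{n\operatorname{tr}A}\Phi(A)$. Hence $O_\ell$ is Hermitian, and the mean is $\Phi(\rho)$. The second moment is
$$\iint e^{\operatorname{tr}(\rho Z)+\operatorname{tr}(\rho Z')}\,e^{\operatorname{tr}(\rho ZZ')/n}\,d\mu(Z)\,d\mu(Z').$$
Expanding the last exponential gives $\Phi(\rho)^2+\mathcal V(\Phi)^2$. ∎

Let $\Sigma_k$ be the sum of the $(k-1)!$ operators that permute $k$ tensor factors by a $k$-cycle. It is Hermitian. Square brackets denote divided differences.

**Lemma 2.2.** *Let $P$ be a projector, $B$ a Hermitian operator on its range, and $f$ an entire function that is real on $\mathbb R$. Let $\Phi(A)=\operatorname{tr}f(PAP+B)$, and let $x_i$ be the eigenvalues of $X=P\rho P+B$ on the range of $P$. Then $\Phi_k=\Sigma_kM_k$, where $M_k$ is supported on the range of $P^{\otimes k}$ and is diagonal in the product eigenbasis, with entries $f'[x_{i_1},\dots,x_{i_k}]$. Moreover, every $W\succeq0$ satisfies*
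$$\operatorname{tr}(\Sigma_k^2W^{\otimes k})\le(k-1)!\prod_{i=0}^{k-1}\big(\operatorname{tr}W+i\|W\|_\infty\big).\tag{2}$$

*Proof.* We have $D\operatorname{tr}f(X)[Y_1]=\frac1{2\pi i}\oint f'(z)\operatorname{tr}((z-X)^{-1}Y_1)\,dz$. Differentiating the resolvent $k-1$ times produces each cyclic order of $Y_1,\dots,Y_k$ once. Thus
$$\Phi_k=\Sigma_k\cdot\frac1{2\pi i}\oint f'(z)\big((z-X)^{-1}\big)^{\otimes k}dz,$$
which is the first claim.

For (2), each permutation occurs at most $(k-1)!$ times in $\Sigma_k^2$. A permutation with $m$ cycles contributes at most $(\operatorname{tr}W)^m\|W\|_\infty^{k-m}$. The sum of these quantities over all permutations is the product in (2). ∎

## 3 Upper Bounds

In this section, $0\le\varepsilon_1<\varepsilon_2\le1$.

**Theorem 3.1.** *If $\varepsilon_1\le c\varepsilon_2$, then $\mathsf S_{\mathrm F}\lesssim\frac r{\varepsilon_2}\big(1+\frac t{\Lambda^4}\big)$.*

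**Theorem 3.2.** *If $\varepsilon_1\le c\varepsilon_2$, then $\mathsf S_{\mathrm T}\lesssim\frac r{\varepsilon_2^2}\big(1+\frac t{\Lambda^2(1+\theta\Lambda)^2}\big)$.*

**Theorem 3.3.** *(a) For all thresholds, $\mathsf S_{\mathrm F}\lesssim r^2\varepsilon_2/\gamma^2$ and $\mathsf S_{\mathrm T}\lesssim r^2/\gamma^2$.*

*(b) If $\varepsilon_1\le c\varepsilon_2$, the trace distance problem can be solved from $O(r(1+t)/\varepsilon_2^2)$ samples of each of $\rho$ and $\sigma$, with no description of $\sigma$.*

### 3.1 Multiscale formulas for the two distances

For $\tau>0$, define
$$Q_\tau(A)=\sum_i\min\Big\{\frac{s_i(A)^2}\tau,\tau\Big\}=\min_B\Big\{\frac{\|A-B\|_2^2}\tau+\tau\operatorname{rank}B\Big\},$$
where the equality is the Eckart–Young theorem. For every projector $P$,
$$Q_\tau(PAP)\le Q_\tau(A),\quad Q_\tau(A+A')\le2Q_\tau(A)+\frac{2\|A'\|_2^2}\tau,\quad\sum_{j\ge0}Q_{2^j\tau}(A)\le4\|A\|_1.\tag{3}$$
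The first two inequalities follow from the variational formula. The third follows by summing two geometric series for each singular value.

Given positive *scales* $(a_j,\tau_j)_{j=0}^J$, put
$$P_j=\mathbf 1[\sigma\le a_j],\qquad A_j=P_j\Delta P_j,\qquad\Psi=\sum_{j=0}^JQ_{\tau_j}(A_j).$$

**Lemma 3.4** (Bures distance). *Let $\rho,\sigma$ be $d$-dimensional states, $a>0$, and $L\ge1$. Take $a_j=2^ja$ and $\tau_j=La_j$, with $a_J\ge1$. Then*
$$\Psi\le24\,\mathrm D_{\mathrm B}^2,\qquad \mathrm D_{\mathrm B}^2\le13L\Psi+2da.$$

*Proof.* **The first inequality.** Let $H=\sum_jP_j/a_j$, so that $\sigma H\preceq2I$. By (F1),
$$\Delta=EE^\dagger+(\sqrt\sigma E^\dagger+E\sqrt\sigma).$$
Therefore (3) gives
$$\Psi\le8\|E\|_2^2+\sum_j\frac{8\|P_j\sqrt\sigma E^\dagger\|_2^2}{a_j}=8\|E\|_2^2+8\operatorname{tr}(E\sigma HE^\dagger)\le24\|E\|_2^2.$$

**The second inequality.** Since $Q_{L\tau}\ge Q_\tau/L$, we may assume $L=1$. Split $A_j=B_j+G_j$ spectrally, where $B_j$ contains the eigenvalues of absolute value greater than $a_j$. With $m_j=\operatorname{rank}B_j$,
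$$\Psi=\sum_j\big(a_jm_j+\|G_j\|_2^2/a_j\big).$$
As $a_J\ge1$, we have $G_J=\Delta$. Hence $\Delta=G_0+\sum_{j\ge1}(R_j+S_j)$, where
$$R_j=P_{j-1}G_jP_{j-1}-G_{j-1},\qquad S_j=G_j-P_{j-1}G_jP_{j-1}.$$

Clearly $\|G_0\|_1\le da$ and $\|R_j\|_\infty\le a_j+a_{j-1}$. The identity $P_{j-1}A_jP_{j-1}=A_{j-1}$ shows that also $R_j=B_{j-1}-P_{j-1}B_jP_{j-1}$. Thus $R_j$ has both small norm and small rank, and
$$\sum_{j\ge1}\|R_j\|_1\le\sum_{j\ge1}(a_j+a_{j-1})(m_j+m_{j-1})\le\tfrac92\Psi.$$

Let $\Pi_j=P_j-P_{j-1}$, so that $\sum_{j\ge1}a_j\Pi_j\preceq2\sigma$. For Hermitian $Z$,
$$|\operatorname{tr}(ZS_j)|=\big|\operatorname{tr}\big(G_j(\Pi_jZP_j+P_{j-1}Z\Pi_j)\big)\big|\le\sqrt2\,\|G_j\|_2\|\Pi_jZ\|_2.$$
If $\|Z\|_\infty\le1$, these bounds and Cauchy–Schwarz yield
$$\operatorname{tr}(Z\Delta)\le da+\tfrac92\Psi+2\sqrt{\Psi\operatorname{tr}(\sigma Z^2)}\le da+\tfrac{13}2\Psi+\tfrac12\operatorname{tr}(\sigma Z^2).\tag{4}$$

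In the basis of (F2), take $Z=\operatorname{diag}((p_i-q_i)/(p_i+q_i))$, with $0/0=0$. Put $V=\sum_i(p_i-q_i)^2/(p_i+q_i)$. Then $\operatorname{tr}(Z\Delta)=V$, $\operatorname{tr}(\sigma Z^2)\le V$, and $\mathrm D_{\mathrm B}^2\le V$. By (4), $V\le2da+13\Psi$. ∎

**Lemma 3.5** (Trace distance). *Let $\operatorname{rank}\sigma\le r$ and $\tau>0$. Take $a_j=4^j/r$ and $\tau_j=2^j\tau$, with $a_J\ge2$ and $\tau_J\ge1$. Then*
$$\frac{\mathrm T^2}{6r\tau+2\mathrm T}\le\Psi\le8\mathrm T.$$

*Proof.* The upper bound follows from (3).

Write $s_i=s_i(\Delta)$, padded with zeros if necessary. The matrix $\Delta$ has at most $r$ negative eigenvalues, and they sum to $-\mathrm T$. Hence $S:=\sum_{i\le r}s_i\ge\mathrm T$.

Since $\operatorname{rank}(I-P_j)<1/a_j$, the rank of $\Delta-A_j$ is less than $2r/4^j$. Weyl's inequality gives
$$Q_{\tau_j}(A_j)\ge\sum_{i\ge2r/4^j}\min\{s_i^2/\tau_j,\tau_j\}.$$
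For $i\le r$, let $j(i)$ be the least $j$ with $4^j\ge2r/i$. Then $\tau_{j(i)}\le2\tau\sqrt{2r/i}$, so $\sum_{i\le r}\tau_{j(i)}\le6r\tau$.

For each such $i$, keep only the term with the least $j\ge j(i)$ for which $\tau_j\ge s_i$. This index satisfies $\tau_j\le\tau_{j(i)}+2s_i$. By Cauchy–Schwarz,
$$\Psi\ge\sum_{i\le r}\frac{s_i^2}{\tau_{j(i)}+2s_i}\ge\frac{S^2}{6r\tau+2S}.$$
The last expression is increasing in $S$. ∎

### 3.2 Testing a multiscale sum

**Lemma 3.6.** *Let $a,\tau>0$, $P=\mathbf 1[\sigma\le a]$, and $\vartheta=\min\{1,\tau/a\}$. There is an admissible $\Phi$, depending only on $\sigma,a,\tau$, such that $\Phi(\rho)\asymp Q_\tau(P\Delta P)$ for every state $\rho$. Moreover, suppose that $K\ge1$ and*
$$\kappa:=\frac{\operatorname{tr}(P\rho)}{n\tau^2}\le K^2(1+\vartheta K)^2,\qquad a+\tau\le n\tau^2.$$
*Then $\mathcal V(\Phi)\le C\sqrt{\tau\kappa\,Q_\tau(P\Delta P)}+\tau\kappa\,e^{CK}$.*

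*Proof.* **The construction.** Let $y_0=\sqrt{2a}$, and define $h>0$ by $h(h+y_0)=\tau$. Put
$$\psi(u)=1-\frac{\sin u}u,\qquad\phi(y)=\psi\Big(\frac{y-y_0}h\Big)\psi\Big(\frac{y+y_0}h\Big),$$
$$f(z)=\phi(\sqrt z),\qquad g(x)=f(x+2a),\qquad\Phi(A)=\tau\operatorname{tr}g(P(A-\sigma)P).$$
Since $\phi$ is even, $f$ is entire. From $\psi(u)=1-\int_0^1\cos(su)\,ds$, we obtain
$$|\phi(y)|\le4e^{2|\operatorname{Im}y|/h},\qquad|\phi'(y)|\le\tfrac2he^{2|\operatorname{Im}y|/h}.\tag{5}$$
In particular, $\Phi$ is admissible.

**The mean.** It suffices to show that
$$g(x)\asymp\min\{x^2/\tau^2,1\}\qquad(x\ge-2a).\tag{6}$$
Put $y=\sqrt{x+2a}$, $u=|y-y_0|/h$, $v=(y+y_0)/h$, and $v_0=y_0/h$. Then
$$g(x)\asymp\min\{u,1\}^2\min\{v,1\}^2,\qquad\frac{|x|}\tau=\frac{uv}{1+v_0},\qquad\max\{u,v_0\}\le v\le u+2v_0.$$
If $u\ge1$, both sides of (6) are of order one. If $u<1$, then $1+v\asymp1+v_0$, so $|x|/\tau\asymp u\min\{v,1\}$. This proves (6).

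**Divided differences.** Fix $k\ge2$. Put $b=kh$ and $w(x)=1/(b\sqrt{x+b^2})$. We claim that for $x_1,\dots,x_k\ge0$,
$$|f'[x_1,\dots,x_k]|\le\frac k2e^{2k}\prod_{i=1}^kw(x_i).\tag{7}$$
In the formula $f'[x_1,\dots,x_k]=\frac1{2\pi i}\oint f'(z)\prod_i(z-x_i)^{-1}dz$, move the contour to the parabola $z=(u+ib)^2$, $u\in\mathbb R$. The closing arcs $z=(R+iv)^2$, $|v|\le b$, contribute nothing as $R\to\infty$, by (5). On the parabola, $|f'(z)\,dz|\le\frac2he^{2k}du$ and
$$|z-x|^2=\big((u-\sqrt x)^2+b^2\big)\big((u+\sqrt x)^2+b^2\big).$$
Consequently,
$$\frac1{|z-x|}\le w(x),\qquad\int_{\mathbb R}\frac{du}{|z-x|^2}=\frac{\pi b}2w(x)^2.$$
Apply Cauchy–Schwarz and the integral to two of the $k$ factors, and the pointwise bound to the others. This gives (7).

With $s=h/\sqrt a$, we have $\tau=as(s+\sqrt2)$ and $\vartheta\asymp\min\{1,s\}$. Hence, for $x\ge a$,
$$w(x)^2\le\frac{(s+\sqrt2)^2}{\tau^2k^2(1+k^2s^2)}\lesssim\frac1{\tau^2k^2(1+\vartheta k)^2}.\tag{8}$$

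**The terms $k\ge2$ of (1).** On the range of $P$, let $X=P\Delta P+2aP$. Since $P\sigma P\preceq aP$, we have $X\succeq P\rho P+aP$. Put $W=w(X)P\rho P\,w(X)$. By (8), and by $W\preceq Xw(X)^2$,
$$\frac{\operatorname{tr}W}n\lesssim\frac\kappa{k^2(1+\vartheta k)^2},\qquad\frac{\|W\|_\infty}n\le\frac1{nk^2h^2}\le\frac{4(a+\tau)}{nk^2\tau^2}\le\frac4{k^2}.$$
Both $M_k$ from Lemma 2.2 and $w(X)^{\otimes k}$ commute with $\Sigma_k$. So (7) gives
$$\operatorname{tr}(\rho^{\otimes k}\Phi_k^2)\le\tau^2k^2e^{4k}\operatorname{tr}(\Sigma_k^2W^{\otimes k}).$$
Apply (2), bounding the product of its first two factors by $2(\operatorname{tr}W)^2$. The $k$-th term of (1) is then at most
$$\tau^2\kappa^2C^k\left(\frac\kappa{k^2(1+\vartheta k)^2}+\frac1k\right)^{k-2}\le\tau^2\kappa^2(2C)^k\max\left\{\frac{K^4}{k^4},\frac Kk\right\}^{k-2}.$$
With $m=k-2$, we have $(K/k)^m\le K^m/m!$. The sum over $k\ge2$ is therefore at most
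$$\tau^2\kappa^2(2C)^2\big(e^{4(2C)^{1/4}K}+e^{2CK}\big)=\tau^2\kappa^2e^{O(K)}.$$

**The term $k=1$.** By (7) and (8) with $k=2$, we have $|g''|\lesssim\tau^{-2}$ on $[-a,\infty)$. As $g'(0)=0$, this gives $|g'(x)|\lesssim|x|/\tau^2$ there. As $g$ is bounded, Taylor's theorem on $[x,x+\tau]$ also gives $|g'(x)|\lesssim1/\tau$. The first term of (1) is thus
$$\frac{\tau^2}n\operatorname{tr}\big(P\rho P\,g'(P\Delta P)^2\big)\lesssim\frac{\operatorname{tr}(P\rho)}n\cdot\frac{Q_\tau(P\Delta P)}\tau=\tau\kappa\,Q_\tau(P\Delta P).\qquad∎$$

**Proposition 3.7.** *There is a universal $C_0\ge1$ with the following property. For any $\sigma$, any scales, any $n,\beta>0$, and any $K\ge1$, there is a test using at most $100n$ samples that accepts if $\Psi\le\beta$ and rejects if $\Psi\ge C_0\beta$. It is correct with probability at least $0.9$ whenever*

1. *$\operatorname{tr}(P_j\rho)/(n\tau_j^2)\le K^2(1+\vartheta_jK)^2$ for all $j$, where $\vartheta_j=\min\{1,\tau_j/a_j\}$;*
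2. *$(a_j+\tau_j)/(n\tau_j^2)\le1$ for all $j$;*
3. *$\frac1{n\beta}\sum_j\operatorname{tr}(P_j\rho)/\tau_j\le e^{-C_0K}$.*

*Proof.* Let $\Phi$ be the sum over $j$ of the functions from Lemma 3.6. Then $c_1\Psi\le\Phi(\rho)\le c_2\Psi$ for universal $0<c_1\le c_2$.

Put $\eta=\frac1n\sum_j\operatorname{tr}(P_j\rho)/\tau_j\le\beta e^{-C_0K}$. Since $\mathcal V$ is a seminorm, Lemma 3.6 and Cauchy–Schwarz give
$$\mathcal V(\Phi)\le C\sqrt{\eta\Psi}+\eta e^{CK}\le\frac{c_1}{100}(\Psi+\beta)$$
for large enough $C_0$. Take also $C_0\ge4c_2/c_1$. Measure the observable of Lemma 2.1, and accept if the outcome is at most $2c_2\beta$. Chebyshev's inequality proves the claim. ∎

In the next two proofs, we assume $\varepsilon_1>0$. The case $\varepsilon_1=0$ follows by running the tester with $\varepsilon_1=c\varepsilon_2/\sqrt r$. We set $K=\max\{1,\Lambda/(2C_0)\}$, so that
$$K\asymp\Lambda,\qquad e^{C_0K}\lesssim\sqrt{e+t}\lesssim1+t/\Lambda^4.\tag{9}$$

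### 3.3 Proof of Theorem 3.1

Let $\Pi$ project onto the support of $\sigma$. As observed in [Wan26a], the fidelity depends only on $\Pi\rho\Pi$. After applying the channel $\rho\mapsto\Pi\rho\Pi\oplus\operatorname{tr}((I-\Pi)\rho)$, we may therefore assume that the dimension is $d\le r+1$.

> **Algorithm 1.** Tolerant certification in fidelity.
>
> 1. Set $a=\varepsilon_2/(2d)$, $\beta=48\varepsilon_1$, and $L=\varepsilon_2/(13C_0\beta)$. Take the scales of Lemma 3.4, and let $H=\sum_jP_j/a_j$.
> 2. Measure $H$ on $O(1/\varepsilon_2)$ samples. Reject if the average exceeds $7d$.
> 3. Set $n=Nr/\varepsilon_2$, where $N$ is a sufficiently large constant multiple of $1+t/\Lambda^4$. Run the test of Proposition 3.7 on fresh samples and return its answer.

For small enough $c$, we have $L\ge1$. By Lemma 3.4, $1-\mathrm F\le\varepsilon_1$ implies $\Psi\le\beta$, whereas $1-\mathrm F\ge\varepsilon_2$ implies $\Psi\ge\varepsilon_2/(13L)=C_0\beta$.

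Consider Step 2. We have $0\preceq H\preceq(4d/\varepsilon_2)I$ and $\operatorname{tr}(\sigma H)\le2d$. If $1-\mathrm F\le\varepsilon_1$, then (F1) gives
$$\operatorname{tr}(\rho H)\le2\operatorname{tr}(\sigma H)+2\|H\|_\infty\|E\|_2^2\le4d+16d\varepsilon_1/\varepsilon_2\le5d.$$
One measurement of $H$ has variance at most $(4d/\varepsilon_2)\operatorname{tr}(\rho H)$. By Chebyshev's inequality, with probability $0.9$ a close state passes Step 2, and with probability $0.9$ a state with $\operatorname{tr}(\rho H)\ge10d$ is rejected.

It remains to check the conditions of Proposition 3.7 when $\operatorname{tr}(\rho H)\le10d$. Here $\vartheta_j=1$ and $\operatorname{tr}(P_j\rho)\le10da_j$, so
$$\frac{\operatorname{tr}(P_j\rho)}{n\tau_j^2}\le\frac{10d}{nL^2a}\lesssim\frac tN,\qquad\frac{a_j+\tau_j}{n\tau_j^2}\le\frac2{na}\lesssim\frac1N,$$
$$\frac1{n\beta}\sum_j\frac{\operatorname{tr}(P_j\rho)}{\tau_j}\le\frac{10d}{nL\beta}\lesssim\frac1N.$$
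By (9) and the choice of $N$, all three conditions hold. The algorithm succeeds with probability at least $0.8$ and uses $O(n)$ samples. ∎

### 3.4 Proof of Theorem 3.2

Set $\beta=8\varepsilon_1$ and $\tau=\varepsilon_2^2/(12C_0\beta r)$, and take the scales of Lemma 3.5. For small enough $c$, we have $2\varepsilon_2\le6r\tau$. Thus $\mathrm T\le\varepsilon_1$ implies $\Psi\le\beta$, whereas $\mathrm T\ge\varepsilon_2$ implies $\Psi\ge\varepsilon_2^2/(12r\tau)=C_0\beta$.

Run the test of Proposition 3.7 with $n=Nr/\varepsilon_2^2$, where $N$ is a sufficiently large constant multiple of $1+t/(\Lambda^2(1+\theta\Lambda)^2)$. Using $\operatorname{tr}(P_j\rho)\le1$ and $t\le r$, we obtain
$$\frac{\operatorname{tr}(P_j\rho)}{n\tau_j^2}\lesssim\frac{4^{-j}t}N,\qquad\frac{a_j+\tau_j}{n\tau_j^2}\le\frac1{rn\tau^2}+\frac1{n\tau}\lesssim\frac1N,$$
$$\frac1{n\beta}\sum_j\frac{\operatorname{tr}(P_j\rho)}{\tau_j}\le\frac2{n\beta\tau}\lesssim\frac1N.$$
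Moreover, $\vartheta_j=\min\{1,2^{-j}r\tau\}\gtrsim2^{-j}\theta$, so $(1+\vartheta_jK)^2\gtrsim4^{-j}(1+\theta K)^2$. By (9), all three conditions hold. ∎

### 3.5 Proof of Theorem 3.3

**Part (a), fidelity.** Reduce to dimension at most $r+1$ as above. Use (F4) to learn $\rho$ to Bures distance $(\sqrt{2\varepsilon_2}-\sqrt{2\varepsilon_1})/3\asymp\gamma/\sqrt{\varepsilon_2}$. The triangle inequality then separates the two cases.

**A smoothed absolute value.** Let $Y$ have density $p(x)\propto(\sin(x/4)/x)^4$, and put $f(x)=\mathbb E|x-Y/\sqrt n|$. The Fourier transform of $p$ is supported on $[-1,1]$, so $p$ and all its derivatives are bounded by $1/\pi$. Since $f''(x)=2\sqrt n\,p(\sqrt nx)$, the function $f$ is entire of exponential type, and $|f^{(k)}|\le n^{(k-1)/2}$ on $\mathbb R$ for all $k\ge1$.

For $\Phi$ as in Lemma 2.2, the mean value theorem for divided differences gives $\|\Phi_k\|_\infty\le n^{(k-1)/2}$. Therefore $\mathcal V(\Phi)^2\le2/n$.

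**Part (a), trace distance.** We use a low-rank correction, as in [CGW26, Lemma 2.4]. The function $f(x)-|x|=2\,\mathbb E(Y/\sqrt n-|x|)_+$ has total variation $O(1/\sqrt n)$. Let $P$ project onto $\ker\sigma$. Then $\Delta-P\rho P$ has rank at most $2r$, so the eigenvalue counting functions of $\Delta$ and $P\rho P$ differ by at most $2r$. With traces over the whole space, integration by parts gives
$$\operatorname{tr}f(\Delta)-\operatorname{tr}f(P\rho P)+\operatorname{tr}(P\rho)=2\mathrm T+O(r/\sqrt n).$$
Lemma 2.1 estimates the left side with standard deviation $O(1/\sqrt n)$. Thus $n=O(r^2/\gamma^2)$ suffices.

**Part (b).** The function $f_0=f-f(0)$ is even, convex, and $1$-Lipschitz, and $f_0''\gtrsim\sqrt n$ for $|x|\le1/\sqrt n$. Hence $x^2/(|x|+1/\sqrt n)\lesssim f_0(x)\le|x|$. Cauchy–Schwarz over the at most $r$ negative eigenvalues of $\Delta$ gives
$$\frac{\mathrm T^2}{\mathrm T+r/\sqrt n}\lesssim\operatorname{tr}f_0(\Delta)\le2\mathrm T.$$

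Regard $\operatorname{tr}f_0(\Delta)$ as a function of the state $\frac12(\rho\oplus\sigma)$, which we can sample. This tensors the $k$-th derivative operator with $\operatorname{diag}(2,-2)^{\otimes k}$. The variance is therefore at most $\sum_k4^k/(k!\,n)=O(1/n)$.

In the close case the mean is at most $2\varepsilon_1$, and in the far case it is $\Omega(\min\{\varepsilon_2,\varepsilon_2^2\sqrt n/r\})$. If $c$ is small and $n$ is a large multiple of $r(1+t)/\varepsilon_2^2$, the latter exceeds $\varepsilon_1+1/\sqrt n$ by any desired constant factor. Chebyshev's inequality completes the proof. ∎

## 4 Lower Bounds

**Theorem 4.1.** *For $r\ge1$ and $0\le\varepsilon_1<\varepsilon_2\le1/10$,*
$$\mathsf S_{\mathrm T}\gtrsim\frac r{\varepsilon_2^2}\Big(1+\frac t{\Lambda^2(1+\theta\Lambda)^2}\Big).$$

**Theorem 4.2.** *Let $r\ge1$ and $0\le\varepsilon_1<\varepsilon_2\le1/200$.*

*(a) We have $\mathsf S_{\mathrm F}\gtrsim\frac r{\varepsilon_2}\big(1+\frac t{\Lambda^4}\big)$.*

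*(b) If $\varepsilon_1>c\varepsilon_2$, then*
$$\mathsf S_{\mathrm F}\gtrsim\frac{r^2\varepsilon_2}{\gamma^2\log^4(2r)},\qquad\mathsf S_{\mathrm T}\gtrsim\frac{r^2}{\gamma^2\log^2(2r)(1+\gamma\log(2r))^2}.$$

For bounded $r$, both theorems follow from pure states. Take a pure reference and two pure states in the same real plane, with errors $\varepsilon_1$ and $\varepsilon_2$. The angle between these two states is $O(\gamma)$ for trace distance and $O(\gamma/\sqrt{\varepsilon_2})$ for infidelity. Distinguishing pure states at angle $\delta$ needs $\Omega(\delta^{-2})$ samples. From now on, we assume that $r$ is larger than a suitable constant.

### 4.1 Moment matching with few spikes

The following lemma combines duality with a change of measure, in the style of [WY16, CJKL22].

**Lemma 4.3.** *Let $K\ge1$ be an integer, $h>0$, and $0<\eta\le\min\{1,h/4\}$. Put $L=2Kh(1+K\min\{1,h\})$ and $\mathcal I=[-\min\{1,L\},L]$. There are probability measures $\mu_0,\mu_1$ on $\mathcal I$ such that*
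$$\int|y|\,d\mu_0\le\eta^2/h,\qquad\mu_1(\{\eta\})\ge\tfrac14,\qquad\mu_1(\{-\eta\})\ge\tfrac14.$$
*Their moment differences $M_k=\int y^kd(\mu_0-\mu_1)$ vanish for $k\le K$ and satisfy $|M_k|\le L^k\eta^2/h^2$ for $k>K$.*

*Proof.* Let $q$ be a real polynomial of degree at most $K$, and write $\|q\|_S=\sup_S|q|$. We first show that
$$|q'(y)|\le\|q\|_{\mathcal I}/h\qquad(y\in\mathcal I,\ |y|\le h/4).\tag{10}$$
If $h\ge1$, this is Markov's polynomial inequality, since $|\mathcal I|\ge2K^2h$. If $h<1$, the product of the distances from $y$ to the endpoints of $\mathcal I$ is at least $\frac9{16}\min\{L,L^2\}\ge K^2h^2$. Bernstein's inequality then gives (10).

Let $S=\mathcal I\setminus(-h/4,h/4)$. Comparing $q(y)$ with $q(h/4)$ by (10) shows that $\|q\|_{\mathcal I}\le2\|q\|_S$. A second use of (10) gives
$$|q(\eta)-q(-\eta)|\le(4\eta/h)\|q\|_S.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $S$, of total variation at most $4\eta/h$, with $\int q\,d\zeta=q(\eta)-q(-\eta)$ for all such $q$.

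Define $d\xi=\frac\eta{4y}d\zeta$. Then
$$\int y^kd\xi=\frac{\eta^k+(-\eta)^k}4\quad(1\le k\le K),\qquad\int|y|\,d|\xi|\le\frac{\eta^2}h,\qquad|\xi|(S)\le\frac{4\eta^2}{h^2}\le\frac14.$$
Obtain $\mu_0$ from $\xi^+$, and $\mu_1$ from $\xi^-+\frac14(\delta_\eta+\delta_{-\eta})$, by placing the remaining probability at $0$. Their first $K$ moments agree. Finally, since $L\ge2h$, for $k\ge2$ we have
$$|M_k|\le L^{k-2}\big(\eta^2/2+L\eta^2/h\big)\le L^k\eta^2/h^2.\qquad∎$$

The next lemma is a Poissonized form of the Haar-random moment encoding of [Wan26b]. For $y\in\mathcal I^m$ and a unitary $U$ on $\mathbb C^{2m}$, let
$$A=\frac1{2m}U\operatorname{diag}(\underbrace{1,\dots,1}_m,1+y_1,\dots,1+y_m)U^\dagger.\tag{11}$$
For $b\in\{0,1\}$, let $\Omega_b=\mathbb E\,\Gamma_n(A)$, where $U$ is Haar random and the $y_i$ are drawn independently from $\mu_b$.

**Lemma 4.4.** $\displaystyle\|\Omega_0-\Omega_1\|_1\le m\Big(\sum_{k\ge1}\Big(\frac n{2m^2}\Big)^kM_k^2\Big)^{1/2}.$

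*Proof.* Change the laws of $y_1,\dots,y_m$ one at a time. At step $i$, condition on the other $y_j$. By Haar invariance, we may first rotate at random the subspace spanned by the first $m$ coordinates and coordinate $m+i$. The corresponding block becomes
$$A_{y,v}=\tfrac1{2m}\big(I+y|v\rangle\langle v|\big),$$
where $y=y_i$ and $v$ is a uniformly random unit vector in $\mathbb C^{m+1}$.

Let $B$ be the remaining block. One obtains $\Gamma_n(A_{y,v}\oplus B)$ from $\Gamma_n(A_{y,v})$ by preparing $\Gamma_n(B)$ and shuffling all copies. This is a channel, as is the final random rotation. So each step changes the state by at most $\|X\|_1$, where
$$X=\int\mathbb E_v\,\Gamma_n(A_{y,v})\,d(\mu_0-\mu_1)(y).$$

Put $\Gamma=\Gamma_n(I_{m+1}/(2m))$. Summing the exponential series gives
$$\operatorname{tr}\big(\Gamma^{-1}\Gamma_n(A_{y,v})\Gamma_n(A_{y',v'})\big)=\exp\Big(\frac n{2m}yy'|\langle v|v'\rangle|^2\Big).$$
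Also, $\mathbb E|\langle v|v'\rangle|^{2k}=\binom{m+k}k^{-1}\le k!/m^k$. By Cauchy–Schwarz,
$$\|X\|_1^2\le\operatorname{tr}(\Gamma^{-1}X^2)\le\sum_{k\ge1}\Big(\frac n{2m^2}\Big)^kM_k^2.$$
Summing over the $m$ steps proves the lemma. ∎

### 4.2 Proof of Theorem 4.1

The term $r/\varepsilon_2^2$ is (F5). For the other term, assume $\varepsilon_1>0$.

**The hard instances.** Let $m=\lfloor r/2\rfloor$ and $\sigma=I/(2m)$. Apply Lemma 4.3 with
$$\eta=10\varepsilon_2,\qquad h=50\eta^2/\varepsilon_1,\qquad K=\lceil\log_2(e+t)\rceil.$$
Its hypothesis holds because $\eta\le1$ and $\eta/h=\varepsilon_1/(500\varepsilon_2)$. Let $\rho=A/\operatorname{tr}A$, with $A$ as in (11).

**The close case.** Under $\mu_0$, we have $\mathbb E\|A-\sigma\|_1\le\eta^2/(2h)=\varepsilon_1/100$. Moreover, $\|\rho-A\|_1=|1-\operatorname{tr}A|\le\|A-\sigma\|_1$, so $\mathrm T(\rho,\sigma)\le\|A-\sigma\|_1$. By Markov's inequality, $\mathrm T(\rho,\sigma)\le\varepsilon_1$ with probability at least $0.99$.

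**The far case.** Under $\mu_1$, since $m$ is large, with probability at least $0.99$ each of $\eta$ and $-\eta$ occurs at least $m/5$ times among the $y_i$. If $\operatorname{tr}A\le1$, the first group gives eigenvalues of $\rho$ that are at least $(1+\eta)/(2m)$. Otherwise, the second group gives eigenvalues that are at most $(1-\eta)/(2m)$. In either case, $\mathrm T(\rho,\sigma)\ge\eta/10=\varepsilon_2$.

**Indistinguishability.** Set
$$n=\frac{m^2}{2L^2}\asymp\frac{r^2\varepsilon_1^2}{\varepsilon_2^4\Lambda^2(1+\theta\Lambda)^2}.$$
We may assume $n\ge800$, as otherwise (F5) suffices. Lemmas 4.3 and 4.4 give
$$\|\Omega_0-\Omega_1\|_1\le\frac{m\eta^2}{h^2}\Big(\sum_{k>K}4^{-k}\Big)^{1/2}\le\frac{2^{-K}t}{500^2}<0.01.$$

Since $\operatorname{tr}A\ge1/2$, the state $\Gamma_n(A)$ contains at least $n/4$ copies of $\rho$ with probability at least $0.99$. A tester using at most $n/4$ samples would therefore accept $\Omega_0$ with probability at least $2/3-0.02$, and $\Omega_1$ with probability at most $1/3+0.02$. This contradicts the last display. ∎

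### 4.3 Proof of Theorem 4.2

**Dilution.** Let $\sigma$ have rank at most $r-1$. For $p,q\in(0,1]$ and known unit vectors $|\varphi\rangle,|0\rangle\in\mathbb C^2$, define
$$\rho'=p\rho\oplus(1-p)|\varphi\rangle\langle\varphi|,\qquad\sigma'=q\sigma\oplus(1-q)|0\rangle\langle0|.$$
Then $\operatorname{rank}\sigma'\le r$, and
$$\mathrm F(\rho',\sigma')=\sqrt{pq}\,\mathrm F(\rho,\sigma)+\sqrt{(1-p)(1-q)}\,|\langle\varphi|0\rangle|.\tag{12}$$

Suppose that this affine map sends $1-\alpha$ to $1-\varepsilon_1$ and $1-\frac1{200}$ to $1-\varepsilon_2$. By (F3), a fidelity tester for $(\rho',\sigma')$ then distinguishes $\mathrm T(\rho,\sigma)\le\alpha$ from $\mathrm T(\rho,\sigma)\ge1/10$. Preparing $S$ copies of $\rho'$ takes at most $100pS$ copies of $\rho$, except with probability $0.01$. A constant number of repetitions restores the success probability, so
$$\mathsf S_{\mathrm F}(r,\varepsilon_1,\varepsilon_2)\gtrsim\frac1p\,\mathsf S_{\mathrm T}\big(r-1,\alpha,\tfrac1{10}\big).\tag{13}$$

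**Part (a).** Take $p=q=200\varepsilon_2$, $|\varphi\rangle=|0\rangle$, and $\alpha=\varepsilon_1/(200\varepsilon_2)$. The map (12) has the required values. Theorem 4.1 gives $\mathsf S_{\mathrm T}(r-1,\alpha,1/10)\gtrsim r(1+t/\Lambda^4)$, and (13) proves the claim.

**Part (b), fidelity.** If $\gamma\ge\varepsilon_1/800$, the claim follows from part (a). Otherwise, take
$$\alpha=\tfrac1{400},\qquad q=\varepsilon_1/2,\qquad p=(400\gamma)^2/q\le q.$$
Since $\sqrt{pq}\le1-\varepsilon_1\le\sqrt{(1-p)(1-q)}$, we can choose $\varphi$ so that (12) sends $1-\alpha$ to $1-\varepsilon_1$. Its slope is $400\gamma$, so it sends $1-\frac1{200}$ to $1-\varepsilon_2$. By (13) and Theorem 4.1,
$$\mathsf S_{\mathrm F}\gtrsim\frac{r^2}{p\log^4(2r)}\asymp\frac{r^2\varepsilon_2}{\gamma^2\log^4(2r)}.$$

**Part (b), trace distance.** Take $p=q=1/2$, and choose $|\varphi\rangle$ at trace distance $2(\varepsilon_1-c\gamma)\in[0,1]$ from $|0\rangle$. Then $\mathrm T(\rho',\sigma')=\frac12\mathrm T(\rho,\sigma)+\varepsilon_1-c\gamma$. Hence
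$$\mathsf S_{\mathrm T}(r,\varepsilon_1,\varepsilon_2)\ge\mathsf S_{\mathrm T}\big(r-1,\,2c\gamma,\,2(1+c)\gamma\big),$$
and Theorem 4.1 gives the stated bound. ∎

## References

- [BOW19] C. Bădescu, R. O'Donnell, and J. Wright. Quantum state certification. STOC 2019. arXiv:1708.06002.
- [BST26] A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.
- [CGW26] Z. Chen, M. Gao, and Q. Wang. Optimal trace distance estimation. arXiv:2611.32530, 2026.
- [CJKL22] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. COLT 2022. arXiv:2106.13414.
- [CWZ25] K. Chen, Q. Wang, and Z. Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. Preprint, 2025.
- [GB10] M. Guţă and C. Butucea. Quantum U-statistics. *Journal of Mathematical Physics* 51, 2010.
- [LJ26] G. J. Lee and S. Jo. Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank. arXiv:2608.01770, 2026.
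- [LT26] A. Lowe and X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592, 2026.
- [NC10] M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2010.
- [OW21] R. O'Donnell and J. Wright. Quantum spectrum testing. *Communications in Mathematical Physics* 387, 2021.
- [PSW25] A. Pelecanos, J. Spilecki, and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.
- [TWZ25] E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. Preprint, 2025.
- [Wan26a] Q. Wang. Estimating fidelity to a reference quantum state. arXiv:2606.26034, 2026.
- [Wan26b] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.
- [WY16] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 2016.
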